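# Endogenous Value Functions Without Discounting or Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study undiscounted dynamic programs whose exogenous variable follows an arbitrary Markov process on a standard Borel space. Utility is bounded, and the actions and endogenous states lie in compact sets on which the primitives are continuous. Suppose the finite-horizon or discounted endogenous value functions are uniformly bounded and uniformly equicontinuous in the endogenous state. Then the undiscounted endogenous Bellman equation has a bounded Borel solution, and one stationary policy is within a constant of optimal at every state, horizon, and discount factor. With finitely many endogenous states, boundedness alone is necessary and sufficient for such a solution. With countably many, it is not sufficient.

**Keywords:** Markov decision process • exogenous variables • endogenous value iteration • average reward • optimality equation

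## 1. Introduction

The classical theory of undiscounted dynamic programs measures every state against one reference state. It works when the advantage of one state over another stays bounded as the agent grows patient. An exogenous variable can easily spoil this. A permanent demand shift, or a belief that settles on an unknown parameter, can make one state infinitely better than another.

Yet the agent never chooses between exogenous states. Bray (2019) used this observation to replace the value function with an *endogenous value function*, which compares only states that share an exogenous component. His model is finite and discounted, so this function exists automatically: it is a projection of the ordinary value function. Does it still exist when there is no discounting, the exogenous variable has no stationary distribution, and there is no ordinary or relative value function to project?

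I show that it does, provided the endogenous state space is compact and the classical boundedness and equicontinuity conditions hold *across endogenous states*, uniformly in the exogenous state. The exogenous process need only be Borel. The solution holds at every state, and it yields a stationary policy whose regret is bounded over all horizons and discount factors.

Neither endogenous value iteration nor the vanishing-discount limit need converge in this setting. Instead, I let the iteration oscillate and restart it from the center of its oscillation, computed separately at each exogenous state. With $Y$ endogenous states, each restart multiplies the error bound by $1-1/Y$, whatever the exogenous process.

## 2. Markov Decision Process

The exogenous state $x$ lies in a standard Borel space $\mathbb X$. The endogenous state $y$ and the action $a$ lie in compact metric spaces $\mathbb Y$ and $\mathbb A$. After action $a$ is taken in state $(x,y)$, the next exogenous state $x'$ is drawn from $f_x(\cdot|x)$, and then the next endogenous state $y'$ is drawn from $f_y(\cdot|a,x,x',y)$.¹

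Both kernels are Borel, and $f_y$ is weakly continuous in $(a,y)$. The period's utility $u(a,x,y)$ is bounded, Borel, and continuous in $(a,y)$. Nothing is assumed to be continuous in $x$, and $f_x$ need not have an invariant measure.

A *plan* is any Borel rule for choosing actions, possibly randomized and history dependent. A *policy* is a Borel map $p:\mathbb X\times\mathbb Y\to\mathbb A$.

## 3. Variable Glossary

1. $Y$ is the cardinality of $\mathbb Y$, when finite.
2. $\mu$ is a fixed probability measure on $\mathbb Y$ with full support. It is uniform when $\mathbb Y$ is finite.
3. A *value function* is a bounded Borel map $V:\mathbb X\times\mathbb Y\to\mathbb R$. It is *exogenous* if it does not depend on $y$.
4. $\mathbb V$ is the set of value functions that are continuous in $y$.
5. $F$ is the exogenous transition operator: $Fc(x)=\int c(x')f_x(dx'|x)$.
6. $\Lambda$ is Bray's endogenizing operator: $\Lambda V(x,y)=V(x,y)-\int V(x,k)\mu(dk)$.
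7. $\operatorname{sp}V(x)=\sup_{y,k}[V(x,y)-V(x,k)]$ is the span at $x$, and $\|V\|=\sup_x\operatorname{sp}V(x)$.
8. $\gamma(a,V)(x,y)=u(a,x,y)+\iint V(x',y')f_y(dy'|a,x,x',y)f_x(dx'|x)$ is the value of action $a$.
9. $\nu V=\sup_a\gamma(a,V)$ is the undiscounted value iteration operator, so $\nu^t0$ is the optimal $t$-period value.
10. $\bar\nu=\Lambda\nu$ is the undiscounted endogenous value iteration operator.
11. $V_\beta$ is the discounted value function, the solution in $\mathbb V$ of $V=\nu(\beta V)$ for $\beta<1$.
12. $d$ is a continuous pseudometric on $\mathbb Y$, and $D$ is its maximum.
13. $\mathbb L$ is the set of value functions with $V(x,y)-V(x,k)\le d(y,k)$ for all $x,y,k$, and $\bar{\mathbb L}=\Lambda\mathbb L$.
14. $RV(x,y)=\max_k[V(x,k)-d(y,k)]$ is the Lipschitz envelope of $V\in\mathbb V$ (McShane 1934).
15. $T=\Lambda R\nu$ is the enveloped iteration operator.
16. $\delta_V(x,y,k)=\limsup_t[T^tV(x,y)-T^tV(x,k)]$ is the limiting advantage of $y$ over $k$.
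17. $\Gamma$ is the recentering operator: $\Gamma V=\Lambda\int\delta_V(\cdot,\cdot,k)\mu(dk)$.
18. $\omega(V)=\sup_t\|T^tV-V\|$ is the distance the iteration strays from $V$.
19. $\psi(r)=\max_k\int\min\{r,2d(k,l)\}\mu(dl)$ is the shrinkage function, and $\psi^j$ is its $j$th iterate.

## 4. Traditional Results

The traditional optimality equation is $V+g=\nu V$, with $g$ a constant. The endogenous Bellman equation, $V=\bar\nu V$, lets this constant depend on the exogenous state:

$$V(x,y)+c(x)=\nu V(x,y).\tag{1}$$

The function $c$ is part of the unknown. Four lines of earlier work bear on whether (1) has a solution.

1. Ross (1968a, b) solves the traditional equation when the relative discounted values are uniformly bounded and, on uncountable state spaces, equicontinuous. Schäl (1993) and Feinberg et al. (2012) obtain an optimality inequality from pointwise bounds. These hypotheses compare different exogenous states, and they force the optimal average utility to be the same from every state.

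2. When $\mathbb X$ is countable and $\mathbb Y$ is finite, a diagonal argument extracts a pointwise limit from any bounded sequence $\Lambda V_\beta$ with $\beta\uparrow1$, and the limit solves (1). This covers the case in which $x$ is calendar time, the setting of Hopp et al. (1987). When $\mathbb X$ is uncountable, no convergent subsequence need exist (see Section 6).

3. Babaei et al. (2018) find measurable fixed points of strictly nonexpansive random maps driven by a measure-preserving transformation. Their solutions hold almost surely. Here there is no invariant measure, and the operator need not be strictly nonexpansive.

4. Cuneo (2020) approximates almost additive sequences by additive ones, up to an $o(t)$ error. Equation (1) demands more, because a bounded solution makes $\nu^t0-\sum_{s<t}F^sc$ bounded in $t$.

## 5. Endogenous Results

I impose Ross's hypothesis in the endogenous direction only.

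**Assumption 1.** *For some continuous pseudometric $d$, either*

(a) *$\nu^t0\in\mathbb L$ for every $t$, or*

(b) *$V_\beta\in\mathbb L$ along some sequence $\beta\uparrow1$.*

In words, starting at $y$ rather than $k$ is worth at most $d(y,k)$. Starting at one exogenous state rather than another may be worth any amount.²

**Proposition 1.** *Under Assumption 1, there is a value function $\bar V^*$ with $\bar V^*=\bar\nu\bar V^*$ at every state and $\|\bar V^*\|\le2D$. Moreover, some policy $p^*$ attains the supremum in $\nu\bar V^*$ at every state.*

**Proposition 2.** *Under Assumption 1, run $p^*$ and any plan from the same initial state along the same exogenous path. Let $u_t^*$ and $u_t$ be their period-$t$ utilities.*

1. *For all summable weights $1=w_0\ge w_1\ge\cdots\ge0$,*
$$E\sum_tw_tu_t-E\sum_tw_tu^*_t\le\|\bar V^*\|\le2D.$$
2. *Almost surely, $\limsup_t\frac1t\sum_{s<t}(u_s-u_s^*)\le0$.*

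The weights cover every finite horizon and every discount factor. In particular, $p^*$ maximizes both the lower and the upper limit of expected average utility, even when these limits differ.

Proposition 1 rests on the following construction, which does not need Assumption 1.

**Proposition 3.** *Let $d$ be any continuous pseudometric on $\mathbb Y$.*

1. *The sequence $\Gamma^j0$ converges uniformly to a function $Z\in\bar{\mathbb L}$ with $Z=TZ$.*
2. *The error satisfies $\|\Gamma^j0-Z\|\le\psi^j(D)$, which tends to zero. When $\mathbb Y$ is finite, $\psi^j(D)\le(1-1/Y)^jD$.*
3. *If $\nu\mathbb L\subset\mathbb L$, then $Z=\bar\nu Z$.*

Restarting from an asymptotic center is an idea from metric fixed point theory. I take it from Casini and Maluta (1985), whose argument descends from Kirk (1965). The factor $1-1/Y$ is Bohnenblust's (1938) bound on the ratio of radius to diameter in dimension $Y-1$. Those fixed point theorems require a space with normal structure, which the supremum norm over an infinite $\mathbb X$ lacks. My additions are to center at each $x$ separately, by a formula that preserves Borel measurability, and to carry the resulting bounds across exogenous states with Fatou's lemma.

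For a finite endogenous space, Assumption 1 is exactly what the equation needs.

**Corollary 1.** *When $\mathbb Y$ is finite, the following are equivalent.*

1. *Some value function solves $V=\bar\nu V$.*
2. *$\sup_t\|\nu^t0\|<\infty$.*
3. *$\liminf_{\beta\uparrow1}\|V_\beta\|<\infty$.*

The assumption can also be checked from the primitives. Let $\rho$ be the metric on $\mathbb Y$, and let $\mathcal W$ be the corresponding 1-Wasserstein distance.

**Corollary 2.** *Suppose there are $L\ge0$ and $\lambda\in[0,1)$ such that, for each $(a,x,y,k)$, some action $b$ satisfies*

$$u(a,x,y)-u(b,x,k)\le L\rho(y,k),$$

$$\int\mathcal W\big(f_y(\cdot|a,x,x',y),\,f_y(\cdot|b,x,x',k)\big)f_x(dx'|x)\le\lambda\rho(y,k).$$

*Then Assumption 1 holds with $d=L\rho/(1-\lambda)$. One can take $\bar V^*=Z$, and the regret in Proposition 2.1 is at most $D$.*

For finite $\mathbb Y$ with the discrete metric, this resembles a uniform version of Bray's scrambling condition. But it asks only that the agent *could* make two endogenous paths meet. The optimal policy may keep them apart forever. For example, the corollary covers every model with finite $\mathbb Y$ in which the action selects next period's endogenous state.

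The proofs never use the convexity of $\nu$, so they also apply to games.

**Corollary 3.** *Let $a$ be a pair of simultaneous moves, from finite sets, in a zero-sum game. Redefine $\nu V$ as the mixed-strategy value of the matrix $\gamma(\cdot,V)$. If Assumption 1 holds for this operator, then some value function solves $V=\bar\nu V$. Moreover, there are stationary mixed strategies from which neither player can gain more than $2D$ in expectation by deviating, at any state, horizon, or discount factor.*

Finally, compactness cannot be dropped. Without an exogenous variable, and with finitely many actions, boundedness suffices on any countable state space (Ross 1968a). With an exogenous variable, it does not.

**Proposition 4.** *There is a model with $\mathbb Y=\mathbb Z$, one action, deterministic transitions, and $|u|\le2$ in which $\|\nu^t0\|\le2$ for all $t$, but (1) has no bounded Borel solution.*³

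## 6. Illustration

A market entry problem shows why the usual limits fail. A firm chooses whether to operate, $a\in\{0,1\}$, and $y$ is its previous choice. It knows its future operating profits $x=(r_0,r_1,\ldots)\in[-1,1]^{\mathbb N}$, which shift by one place each period. Entry and exit each cost one, so $u(a,x,y)=ar_0-|a-y|$. Corollary 2 applies with $L=1$ and $\lambda=0$.

The relative values are unbounded. An incumbent facing $(1,1,\ldots)$ is worth $1/(1-\beta)$ more than an outsider facing $(-1,-1,\ldots)$.

The endogenous value function reduces to the value of incumbency, $g(x)=V(x,1)-V(x,0)$. One Bellman step replaces $g(x)$ with $r_0+\beta g(x')$, truncated to $[-1,1]$. Consider profit paths $r_t=b_t-b_{t+1}$, where $b$ is a sequence of zeros and ones. The three methods give the following values of $g$ on these paths.

| Method | Value of incumbency |
|---|---|
| $t$ undiscounted endogenous value iteration steps | $b_0-b_t$ |
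| Discounting by $\beta$ | $b_0-(1-\beta)\sum_t\beta^tb_{t+1}$ |
| One recentering | $b_0-\frac12(\limsup_t b_t+\liminf_t b_t)$ |

The first expression oscillates unless $b$ is eventually constant. The second has no subsequence that converges at all states: given any $\beta_n\uparrow1$, sufficiently long alternating runs of zeros and ones make it oscillate. The third solves the undiscounted equation on all of these paths.

An inventory problem shows the scope of the results. A retailer moves its stock from $y\in[0,1]$ to $a\in[0,1]$ at cost $L|a-y|$. It earns a bounded Borel profit $r(a,x)$ that is continuous in $a$, and nonnegative demand $\xi(x')$ leaves it with $y'=\max\{a-\xi(x'),0\}$. The state $x$ may contain a unit-root forecast, the whole demand history, or a posterior over hidden demand regimes.

Corollary 2 applies with $b=a$ and $\lambda=0$. Hence one stationary ordering rule loses at most $L$, the cost of filling the warehouse once, at every horizon and discount factor. With $\mu$ uniform, $\psi(r)\le r-r^2/(4L)$ for $r\le L$, so $j$ recenterings leave an error of at most $4L/(j+4)$.

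## 7. Conclusion

Bray introduced the endogenous value function to speed up computation. It also exists in problems that have neither an ordinary nor a relative value function. Under Assumption 1, the only obstacle to the traditional optimality equation is an exogenous utility stream $c(x)$, which no action can affect. Once that stream is subtracted, the traditional equation holds with $g=0$.

The construction has two limitations. Each recentering takes a limit superior, so Proposition 3 counts restarts rather than Bellman steps. And Assumption 1 is uniform in $x$, so the results do not cover unbounded adjustment costs.

## Proofs

**Lemma 1.** *Let $V,W\in\mathbb V$, and let $c$ be an exogenous value function.*

1. *$\nu V\in\mathbb V$ and $RV\in\mathbb L$. Also, $RV\ge V$, with equality when $V\in\mathbb L$.*
2. *$\nu$ and $R$ are monotone, $\nu(V+c)=\nu V+Fc$, and $R(V+c)=RV+c$.*
3. *$\operatorname{sp}\Lambda V=\operatorname{sp}V$ and $|\Lambda V|\le\|V\|$.*
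4. *$\operatorname{sp}(\nu V-\nu W)$ and $\operatorname{sp}(TV-TW)$ are at most $F\operatorname{sp}(V-W)$. Hence $\nu$ and $T$ are nonexpansive in $\|\cdot\|$.*

**Proof.** The function $\gamma(a,V)$ is Borel and, by bounded convergence, continuous in $(a,y)$. The maxima defining $\nu V$ and $RV$ are therefore continuous in $y$. They are Borel because they equal suprema over countable dense sets. The rest of the first three claims follows from the definitions.

For the fourth, let $m(x)$ and $M(x)$ be the minimum and maximum of $V-W$ over $y$. Claim 2 places both $\nu V-\nu W$ and $R\nu V-R\nu W$ between $Fm$ and $FM$. □

**Lemma 2.** *If $V\in\bar{\mathbb L}$, then $\Gamma V\in\bar{\mathbb L}$ and*

$$0\le\delta_V(x,y,k)-[\Gamma V(x,y)-\Gamma V(x,k)]\le\psi(\omega(V)).$$

**Proof.** The function $\delta_V$ is bounded and Borel, so $\Gamma V$ is a value function. Fix $x$ and write $\delta(y,k)$ for $\delta_V(x,y,k)$.

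1. The limit superior is subadditive, so $\delta$ satisfies the triangle inequality. Applying it twice gives
$$0\le\delta(y,k)-\delta(y,l)+\delta(k,l)\le\delta(l,k)+\delta(k,l).$$

2. The right side is at most $2d(k,l)$, because every $T^tV$ lies in $\mathbb L$.

3. The right side is also the gap between the upper and lower limits of $T^tV(x,l)-T^tV(x,k)$. This gap is at most $\sup_{s,t}\|T^sV-T^tV\|$, which is at most $\omega(V)$ by Lemma 1.4.

4. Integrating step 1 against $\mu(dl)$, with steps 2 and 3, gives the stated inequalities. The left one implies $\Gamma V(x,y)-\Gamma V(x,k)\le d(y,k)$, so $\Gamma V\in\bar{\mathbb L}$. □

**Lemma 3.** *For $V\in\bar{\mathbb L}$ and $r\ge0$, let $B(V,r)$ be the set of $W\in\bar{\mathbb L}$ such that*

$$\delta_V(x,y,k)-[W(x,y)-W(x,k)]\le r\quad\text{for all }x,y,k.$$

*If $W\in B(V,r)$, then $TW\in B(V,r)$, $\Gamma W\in B(V,r)$, and $\|\Gamma V-W\|\le r$.*

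**Proof.** I argue in four steps.

1. For every $W\in\bar{\mathbb L}$ and every $x$,
$$\limsup_t\operatorname{sp}(T^tV-W)(x)=\sup_{y,k}\{\delta_V(x,y,k)-W(x,y)+W(x,k)\}.$$
The left side is clearly at least the right. For the reverse, take a finite $\epsilon$-net of $\mathbb Y$ under $d$, which exists because $d$ is continuous and $\mathbb Y$ is compact. Restricting $y$ and $k$ to the net lowers each span by at most $4\epsilon$, and a limit superior commutes with a finite maximum. Now let $\epsilon\downarrow0$.

2. Let $W\in B(V,r)$. The spans in step 1 are bounded by $2D$, so Lemma 1.4 and the reverse Fatou lemma give
$$\limsup_t\operatorname{sp}(T^{t+1}V-TW)\le F\Big[\limsup_t\operatorname{sp}(T^tV-W)\Big]\le r.$$
By step 1, $TW\in B(V,r)$.

3. By step 2, $T^tW(x,k)-T^tW(x,y)\le r-\delta_V(x,y,k)$ for every $t$. Lemma 2 then gives
$$\Gamma W(x,k)-\Gamma W(x,y)\le\delta_W(x,k,y)\le r-\delta_V(x,y,k).$$
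Hence $\Gamma W\in B(V,r)$.

4. Lemma 2 also gives
$$\Gamma V(x,y)-\Gamma V(x,k)\le\delta_V(x,y,k)\le W(x,y)-W(x,k)+r.$$
Hence $\|\Gamma V-W\|\le r$. □

**Proof of Proposition 3.** Write $Z_j=\Gamma^j0$.

1. Let $r>0$. The integral defining $\psi(r)$ is continuous in $k$. It is less than $r$ at each $k$, because $\mu$ charges the nonempty open set $\{l:2d(k,l)<r\}$. By compactness, $\psi(r)<r$. Since $\psi$ is continuous and nondecreasing, $\psi^j(D)\downarrow0$. When $\mathbb Y$ is finite, the term $l=k$ vanishes, so $\psi(r)\le(1-1/Y)r$.

2. Let $V\in\bar{\mathbb L}$. Lemma 2 says that $\Gamma V\in B(V,\psi(\omega(V)))$. By Lemma 3, this set also contains $T^t\Gamma V$ and $\Gamma^i\Gamma V$ for all $t,i\ge0$, and all its members are within $\psi(\omega(V))$ of $\Gamma V$. Thus
$$\omega(\Gamma V)\le\psi(\omega(V))\quad\text{and}\quad\|\Gamma^{i+1}V-\Gamma V\|\le\psi(\omega(V)).$$

3. Since $\omega(0)\le D$, step 2 gives $\omega(Z_j)\le\psi^j(D)$ and $\|Z_i-Z_j\|\le\psi^j(D)$ for $i\ge j$. By Lemma 1.3, $Z_j$ converges uniformly. Its limit $Z$ lies in $\bar{\mathbb L}$ and satisfies $\|Z-Z_j\|\le\psi^j(D)$.

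4. Lemma 1.4 gives $\|TZ-Z\|\le2\|Z-Z_j\|+\omega(Z_j)$, which tends to zero. By Lemma 1.3, $TZ=Z$.

5. If $\nu\mathbb L\subset\mathbb L$, then $R\nu Z=\nu Z$, so $Z=\bar\nu Z$. □

**Proof of Proposition 1.** It remains to remove the envelope $R$, which I do in six steps.

1. Take $Z$ from Proposition 3, and set $H_0(x,y)=Z(x,y)-\min_kZ(x,k)$. Then $0\le H_0\le D$. Since $Z=\Lambda R\nu Z$, Lemma 1.2 gives $R\nu H_0=H_0+c_0$ for an exogenous value function $c_0$.

2. Define $SV=\nu V-c_0$. Both $S$ and $RS$ are monotone and commute with the addition of constants. Also, $SH_0\le RSH_0=H_0$. Hence $H_t=S^tH_0$ is a decreasing sequence in $\mathbb V$.

3. Suppose Assumption 1(a) holds. Then $S^t0=\nu^t0-\sum_{s<t}F^sc_0$ lies in $\mathbb L$ for all $t$, so $S^t0=(RS)^t0$. Therefore
$$H_t\ge S^t0=(RS)^t0\ge(RS)^t(H_0-D)=H_0-D\ge-D.$$

4. Suppose instead that Assumption 1(b) holds, and take $\beta$ with $V_\beta\in\mathbb L$. The function $W=V_\beta-\sum_{s\ge0}\beta^sF^sc_0$ lies in $\mathbb L$ and satisfies $W=S(\beta W)=RS(\beta W)$.

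   The map $V\mapsto RS(\beta V)$ is a contraction in the supremum norm. It preserves the closed set $\{V\in\mathbb V:H_0-D\le V\le H_0\}$, because that set is convex, contains zero, and is preserved by $RS$. Its fixed point $W$ therefore lies in this set.

   It follows that $W\ge\beta W-(1-\beta)D$, and so $SW\ge W-(1-\beta)D$. Hence $H_t\ge S^tW\ge-D-t(1-\beta)D$. Letting $\beta\uparrow1$ again gives $H_t\ge-D$.

5. Thus $H_t$ decreases to a value function $H$ with $|H|\le D$. By bounded convergence, $\gamma(a,H_t)\downarrow\gamma(a,H)$. Since $\nu H_t=H_{t+1}+c_0$, we get $\gamma(a,H)\le H+c_0$ for every $a$.

   At each state, the sets $\{a:\gamma(a,H_t)\ge H+c_0\}$ are nonempty, compact, and nested. Their intersection is the set of actions with $\gamma(a,H)=H+c_0$. So $\nu H=H+c_0$, and the maximizers form a Borel set with nonempty compact sections. Such a set has a Borel selector $p^*$ by the Arsenin–Kunugui theorem (Kechris 1995, theorem 18.18).

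6. Set $\bar V^*=\Lambda H$. It differs from $H$ by an exogenous function, so it has the same maximizers, and $\nu\bar V^*-\bar V^*$ is exogenous. Hence $\bar V^*=\bar\nu\bar V^*$ and $\|\bar V^*\|=\|H\|\le2D$. □

**Proof of Proposition 2.** Let $y_t^*$ and $y_t$ be the endogenous states under $p^*$ and under the plan. Let $E_t$ condition on everything up to and including both period-$t$ actions. Define $G_t=\bar V^*(x_t,y_t)-\bar V^*(x_t,y_t^*)$, so that $G_0=0$ and $|G_t|\le\|\bar V^*\|$.

1. Equation (1) gives $u_t+E_t\bar V^*(x_{t+1},y_{t+1})\le\bar V^*(x_t,y_t)+c(x_t)$, and the corresponding relation for $p^*$ is an equality. Subtracting cancels $c(x_t)$ and leaves $u_t-u_t^*\le G_t-E_tG_{t+1}$.

2. Summing gives $\sum_{s<t}(u_s-u_s^*)\le M_t-G_t$, where $M_t=\sum_{s<t}(G_{s+1}-E_sG_{s+1})$ is a martingale with bounded increments.

3. Taking expectations gives $E\sum_{s<t}(u_s-u_s^*)\le\|\bar V^*\|$. Averaging over $t\ge1$ with the probabilities $w_{t-1}-w_t$ proves the first claim.

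4. The martingale strong law gives $M_t/t\to0$ almost surely, which proves the second. □

**Proof of Corollary 1.** Statements 2 and 3 each imply Assumption 1, with $d$ a multiple of the discrete metric. So each implies statement 1.

Conversely, let $V=\bar\nu V$. Then $\nu^tV-V$ is exogenous, and Lemma 1.4 gives $\|\nu^t0-V\|\le\|V\|$. It also gives
$$\|V_\beta-V\|\le\|\beta V_\beta-V\|\le\beta\|V_\beta-V\|+(1-\beta)\|V\|.$$
Hence $\|\nu^t0\|$ and $\|V_\beta\|$ are at most $2\|V\|$. □

**Proof of Corollary 2.** For $V\in\mathbb L$, the hypotheses give
$$\gamma(a,V)(x,y)-\gamma(b,V)(x,k)\le L\rho(y,k)+\frac{L\lambda}{1-\lambda}\rho(y,k)=d(y,k).$$
So $\nu\mathbb L\subset\mathbb L$, which implies Assumption 1(a). In the proof of Proposition 1, we then have $SH_0=RSH_0=H_0$. Hence $\bar V^*=Z$ and $\|\bar V^*\|\le D$. □

**Proof of Corollary 3.** The value of a matrix game is monotone and continuous in its entries, and it commutes with adding a constant to them. So Lemma 1 holds, and with it Proposition 3 and steps 1–4 of the proof of Proposition 1.

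Continuity in the entries gives $\nu H=\lim_t\nu H_t=H+c_0$. Each player's optimal mixed actions in the game $\gamma(\cdot,H)$ form a Borel set with nonempty compact sections, so they have a Borel selector. With the minimizer's selector held fixed, steps 1–3 of the proof of Proposition 2 hold in expectation for any deviation by the maximizer. The other case is symmetric. □

**Proof of Proposition 4.** The idea is to find a finite pattern on which a supposed solution nearly attains its largest oscillation, and then to join two copies of that pattern. There are seven steps.

1. Let $\mathbb X$ be the set of integer arrays $(x_{it})_{i,t\in\mathbb Z}$ in which the difference of any two rows oscillates by at most two:
$$|x_{it}-x_{is}-x_{jt}+x_{js}|\le2\quad\text{for all }i,j,s,t.$$
This is a closed subset of $\mathbb Z^{\mathbb Z\times\mathbb Z}$, and hence a Polish space. The shift $(\theta x)_{it}=x_{i+1,t+1}$ is a homeomorphism of $\mathbb X$. Let the state move from $(x,y)$ to $(\theta x,y-1)$, with utility
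$$u(x,y)=x_{y,1}-x_{y,0}-x_{0,1}+x_{0,0}.$$

2. From $(x,i)$, the period-$t$ utility is $x_{i,t+1}-x_{it}-x_{t,t+1}+x_{tt}$. Therefore $\nu^t0(x,i)-\nu^t0(x,j)=x_{it}-x_{i0}-x_{jt}+x_{j0}$. So $\|\nu^t0\|\le2$, and clearly $|u|\le2$.

3. Suppose a bounded Borel $V$ solves (1), and set $h_{it}(x)=V(\theta^tx,i-t)$. Equation (1) says that $(h_{i,t+1}+x_{i,t+1})-(h_{it}+x_{it})$ does not depend on $i$. Hence any two rows of the array $h(x)+x$ differ by a constant. Note also that $h_{i+n,t+n}(x)=h_{it}(\theta^nx)$.

4. A real Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set (Kechris 1995, theorem 8.38). Intersecting countably many such sets and their shifts gives a dense, $\theta$-invariant set $G$ on which every $h_{it}$ is continuous. Let
$$M=\sup\{h_{it}(x)-h_{is}(x):x\in G,\ i,s,t\in\mathbb Z\}<\infty.$$
Fix $x\in G$ and $i,s,t$ with $h_{it}(x)-h_{is}(x)>M-1$. By continuity, there is a finite interval $J$ containing $i,s,t$ such that this inequality holds at every point of $G$ that agrees with $x$ on $J\times J$.

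5. For an integer vector $v$ indexed by $J$, let $m(v)=\lfloor(\max v+\min v)/2\rfloor$. For $k,r\in J$, write
$$x_{kr}=x_{ir}+m_k+e_{kr},\qquad m_k=m\big((x_{kr}-x_{ir})_{r\in J}\big).$$
Then $|e_{kr}|\le1$, row $i$ of $e$ is zero, and $m$ vanishes on every row of $e$. No row of $e$ can exceed another at every column, because its value of $m$ would then be larger by at least one. So the difference of any two rows has a nonpositive minimum and a nonnegative maximum.

6. Choose $n$ so that $J'=J+n$ is disjoint from $J$, and choose distinct rows $j_+,j_-\notin J\cup J'$. Define an array $\tilde e$ with copies of $e$ on $J\times J$ and $J'\times J'$, the value $\pm1$ on $\{j_\pm\}\times J'$, and zeros elsewhere. Then $\tilde e\in\mathbb X$, as the following cases show.

   (a) For two rows in the same copy of $e$, step 5 shows that the added zeros do not increase the oscillation of their difference.

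   (b) Two rows with disjoint supports have a difference in $[-1,1]$.

   (c) Row $j_+$ minus row $j_-$, row $j_+$ minus a row in $J'$, and a row in $J'$ minus row $j_-$ all take values in $[0,2]$.

   Adding row constants and column constants preserves $\mathbb X$. For $k,r\in J$, add $m_k$ to rows $k$ and $k+n$, and add $x_{ir}$ to columns $r$ and $r+n$. Call the result $\tilde x$. Both $\tilde x$ and $\theta^n\tilde x$ agree with $x$ on $J\times J$. On the columns $J\cup J'$, row $i+n$ of $\tilde x$ equals row $i$, and row $j_\pm$ equals row $i$ plus $\pm\mathbf 1_{J'}$. These properties involve finitely many entries and $G$ is dense, so I may take $\tilde x\in G$.

7. Let $g(r)=h_{ir}(\tilde x)$. By step 3, on the columns $J\cup J'$, row $i+n$ of $h(\tilde x)$ equals $g$ up to a constant, and row $j_\pm$ equals $g\mp\mathbf 1_{J'}$ up to a constant. Applying step 4 to $\tilde x$ and $\theta^n\tilde x$ shows that $g(t)-g(s)$ and $g(t+n)-g(s+n)$ both exceed $M-1$. Thus, at $\tilde x$,
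$$(h_{j_+,t}-h_{j_+,s+n})+(h_{j_-,t+n}-h_{j_-,s})=g(t)-g(s)+g(t+n)-g(s+n)+2>2M.$$
But each of the two differences on the left is at most $M$, a contradiction. □

## Endnotes

¹ Letting $y'$ depend on $x'$ is the broader specification in Bray (2019, endnote 1).

² Some assumption is needed even when $Y=3$. Let $x=1,2,\ldots$ be calendar time, and give the agent one irreversible attempt, which succeeds with probability $1-1/x$ and then pays one per period. The supremum of expected average utility is one, and no plan attains it.

³ The example concerns the equation, not the existence of a good policy, because it has only one action.
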